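# CONTINUOUS PEAK TRACKING FOR NONCONVEX MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous minimax problem on a compact metric space, where the maximization is over a compact convex subset of $R^m$ and always has at most $k$ solutions. No convexity is assumed for the cost. We show that the maximization can be restricted, with arbitrarily small error, to $m(k-1)+1$ points that depend continuously on the minimization variable. If $k$ is a prime power or $m=1$, this number is best possible, even for smooth reducible problems on a cube of sufficiently high dimension that have a unique solution and at most $k$ local maxima. For the remaining $k$, it is best possible to within $(m-1)\log_2k$.

**Key words.** minimax, reducibility, peak tracking, configuration spaces

**AMS(MOS) subject classifications.** 90C47, 90C34, 55R80

**1. Introduction.** Hager and Presler [2] call a minimax problem reducible when the maximization can be restricted to a finite set without changing the value. They show that $n+1$ points suffice for a convex problem in $n$ variables, while a nonconvex problem need not be reducible at all. In the second phase of their algorithm, fixed points are replaced by peaks that move with the minimization variable. Near a regular solution, one moving point for each peak is enough. We ask how many continuously moving points are needed to make this formulation valid globally.

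The question is formulated in § 2. In § 3 we show that $m(k-1)+1$ points give any prescribed accuracy when the maximization is over a compact convex set in $R^m$ and has at most $k$ solutions. Section 4 develops a topological lower bound, and § 5 realizes it in smooth problems. The bounds agree when $k$ is a prime power or $m=1$. In particular, two peaks can require $m+1$ moving points.

The local theory of moving peaks is surveyed in [3]. Algorithms that use moving points in semi-infinite programming include those in [4], [12] and [14]. The general estimates known to us for the number of constraints, such as [14, Thms. 5 and 6], grow as the tolerance tends to zero. Our bound does not depend on the tolerance. The work closest to ours in method is that of Smale [13] and Vassiliev [16] on the topological complexity of finding roots, and its extension to $R^m$ by Roth [11] and Karasev [5]. A comparison is given at the end of § 5. Le Roux and Pauly [8] study choice from finite sets in a different model, where the output may depend on the encoding of the input.

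**2. Moving points.** Throughout, $X$ is a nonempty compact metric space, $Y$ is a nonempty compact convex subset of $R^m$, and $f:X\times Y\to R$ is continuous. Define

$$\Phi(x)=\max_{y\in Y}f(x,y),\qquad v=\min_{x\in X}\Phi(x).$$

Given maps $y_1,\dots,y_N$ from $X$ to $Y$, consider the program

$$\text{minimize }\rho\quad\text{subject to }x\in X,\quad f(x,y_i(x))\le\rho\quad\text{for }i=1,\dots,N. \tag{2.1}$$

With constant maps this is the phase one problem (4.7) of [2]. With local maximizers it is the phase two problem (4.8). We require only that the maps be continuous, and we let $v_N$ denote the best value obtainable in this way:

$$v_N=\sup_{y_1,\dots,y_N}\ \min_{x\in X}\ \max_{1\le i\le N}f(x,y_i(x)).$$

Clearly $v_1\le v_2\le\dots\le v$. The least $N$ for which $v_N=v$ is the *tracking number* of $f$.

The number $v_N$ is also the best bound that the augmented Lagrangian of [2, § 3] can produce from $N$ moving points. If $F(x)$ is the vector with components $f(x,y_i(x))$, this Lagrangian is

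$$\mathbf L(\lambda,x)=\min_{\rho\in R,\ z\ge0}\ \rho+\lambda^T(F(x)+z-\rho\mathbf 1)+r|F(x)+z-\rho\mathbf 1|^2.$$

The choice $\rho=\max_iF_i(x)$, $z=\rho\mathbf 1-F(x)$ gives $\mathbf L(\lambda,x)\le\max_iF_i(x)$. Keeping only the penalty term for the largest component gives $\mathbf L(0,x)\ge\max_iF_i(x)-1/(4r)$. Hence the supremum of $\min_x\mathbf L(\lambda,x)$ over the multipliers, the penalty $r>0$ and the maps is $v_N$. When $N$ is below the tracking number, no penalty closes the duality gap.

For a convex problem in $R^n$ that satisfies the hypotheses of [2, Thm. 2.4] and has at most $k$ maximizers, $\min\{n+1,k\}$ constant maps suffice. Indeed, by [2, Thm. 2.2], the support of the dual solution consists of maximizers at the primal solution. To state the nonconvex counterpart, let $T(n,m,k)$ be the largest tracking number among the problems for which

(i) $X$ has covering dimension at most $n$, and

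(ii) $f(x,\cdot)$ has at most $k$ global maximizers in $Y\subset R^m$ for every $x\in X$.

Condition (i) means that every finite open cover has a finite open refinement in which no point lies in more than $n+1$ sets. It holds for compact subsets of $R^n$ and for compact polyhedra of dimension at most $n$.

Let $\alpha=\alpha(k)$ be the least number of terms needed to write $k$ as a sum of powers of a single prime, the power $1$ being allowed. Thus $\alpha=1$ when $k$ is a prime power, and the binary expansion gives $\alpha\le1+\log_2k$.

THEOREM 2.1. *For $n\ge1$, $m\ge1$ and $k\ge2$, we have*

$$\min\{n+1,\ m(k-\alpha)+\alpha\}\le T(n,m,k)\le\min\{n+1,\ m(k-1)+1\}. \tag{2.2}$$

*In particular, if $k$ is a prime power or $m=1$, then*

$$T(n,m,k)=\min\{n+1,\ m(k-1)+1\}.$$

The proof is completed in § 5. The simplest instance of the lower bound can be checked by hand. Let $X$ be the projective space of pairs $x=\pm(t,a)$, where $t\in R$, $a\in R^m$ and $t^2+|a|^2=1$. Let $Y$ be the unit ball, and set

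$$f(x,y)=|t+2a^Ty|-|y|^2-|a|^2-|t|=\max\{t-|y-a|^2,\ -t-|y+a|^2\}-|t|.$$

The only possible local maxima are $a$ and $-a$, and $\Phi$ is identically zero. Any $m$ continuous maps $y_i$ on $X$ are even functions on the sphere $S^m$, so the $m$ functions $t+2a^Ty_i$ are odd. By the Borsuk–Ulam theorem they have a common zero. At this point $f(x,y_i(x))\le-|a|^2-|t|\le-1$ for every $i$. Therefore $v_m\le-1$ although $v=0$.

We now begin the proof of the upper bound. An *$\varepsilon$-maximizer on $U\subset X$* is a continuous map $y:U\to Y$ such that $f(x,y(x))\ge\Phi(x)-\varepsilon$ on $U$.

LEMMA 2.2. *If $X$ is covered by $N$ open sets, each of which carries an $\varepsilon$-maximizer, then there are continuous maps $y_i:X\to Y$ such that*

$$\max_{1\le i\le N}f(x,y_i(x))\ge\Phi(x)-\varepsilon\quad\text{for every }x\in X. \tag{2.3}$$

*Proof.* Shrink the open sets to closed sets that still cover $X$. Extend each $\varepsilon$-maximizer from its closed set to a map of $X$ into $R^m$ by Tietze's theorem, and project onto $Y$. □

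The term $n+1$ in (2.2) comes from a standard device of dimension theory (compare [9]).

PROPOSITION 2.3. *If $X$ has covering dimension at most $n$, then for each $\varepsilon>0$, (2.3) can be achieved with $N=n+1$.*

*Proof.* There are a finite open cover $\{V_j\}$, in which no point lies in more than $n+1$ sets, and points $b_j\in Y$ such that $f(\cdot,b_j)>\Phi-\varepsilon$ on $V_j$. Let $\{w_j\}$ be a subordinate partition of unity. For a nonempty index set $J$, define

$$U_J=\{x:\ w_j(x)>0\text{ for }j\in J,\text{ and }w_j(x)>w_l(x)\text{ for }j\in J,\ l\notin J\}.$$

Each $U_J$ is open and carries a constant $\varepsilon$-maximizer. Distinct index sets of the same size give disjoint sets. Hence the union of the $U_J$ with $|J|=i$ carries an $\varepsilon$-maximizer. Since $x\in U_J$ for $J=\{j:w_j(x)>0\}$, the unions for $i=1,\dots,n+1$ cover $X$. Apply Lemma 2.2. □

**3. Quantiles.** The set of maximizers does not vary continuously with $x$, since peaks can merge, split and overtake one another. We will replace this set by a probability measure that does vary continuously, and take the moving points to be quantiles of the measure. Our quantiles are the triangular ones of Knothe [7] and Rosenblatt [10], computed after a small smoothing.

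Fix $\sigma>0$. Let $\kappa(s)=\sigma^{-2}\max\{\sigma-|s|,0\}$, and let $H$ be the distribution function of this density. Observe that $H(s)$ is $0$ or $1$ wherever $\kappa(s)=0$. For a probability measure $\mu$ on $R^m$ and for $\xi\in R^m$, set $I_0=1$ and

$$I_l=\int\prod_{r\le l}\kappa(\xi_r-y_r)\,d\mu(y),\qquad l=1,\dots,m,$$

where the subscripts on $\xi$ and $y$ denote coordinates. Given $t\in(0,1)^m$, we call $\xi$ a *$t$-quantile* of $\mu$ if $I_1,\dots,I_m$ are positive and

$$\int\big(H(\xi_l-y_l)-t_l\big)\prod_{r<l}\kappa(\xi_r-y_r)\,d\mu(y)=0\quad\text{for }l=1,\dots,m. \tag{3.1}$$

Since $I_m>0$, a $t$-quantile lies within distance $\sigma\sqrt m$ of the support of $\mu$.

Let $\mathbf M$ be the space of probability measures on $Y$ with the weak topology. This space is compact and metrizable. Let $\mathbf Q_t$ be the set of measures in $\mathbf M$ that have a $t$-quantile.

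LEMMA 3.1. *The set $\mathbf Q_t$ is open in $\mathbf M$. On this set the $t$-quantile is unique and depends continuously on the measure.*

*Proof.* The left side of the $l$th equation in (3.1) is a nondecreasing function of $\xi_l$, and its derivative at a $t$-quantile is $I_l>0$. Hence $\xi_1,\dots,\xi_{l-1}$ determine $\xi_l$, which proves uniqueness. Moreover, this function is negative to the left of $\xi_l$ and positive to the right.

Suppose that $\mu^j\to\mu$ and that $\xi$ is the $t$-quantile of $\mu$. Assume inductively that, for large $j$, the first $l-1$ equations for $\mu^j$ have solutions $\xi^j_r$ converging to $\xi_r$. After these are substituted, the left side of the $l$th equation for $\mu^j$ converges pointwise to the left side for $\mu$. By the sign change just noted, it has a root $\xi_l^j$ for large $j$, with $\xi_l^j\to\xi_l$. After $m$ steps we have solutions $\xi^j\to\xi$ of (3.1). The associated integrals converge to $I_1,\dots,I_m$, so they are eventually positive. □

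A single quantile can fail to exist, by falling into a gap between the atoms of a measure. The next lemma limits the number of simultaneous failures. The equations that describe a failure do not involve the last coordinates of the atoms, and this is the source of the number $m(k-1)$.

LEMMA 3.2. *Let $N>m(k-1)$. For almost every choice of $t^1,\dots,t^N\in(0,1)^m$, the sets $\mathbf Q_{t^1},\dots,\mathbf Q_{t^N}$ cover the measures in $\mathbf M$ that are supported on at most $k$ points.*

*Proof.* Let $\mu$ place mass $w_j\ge0$ at $z_j$ for $j=1,\dots,k$. The points need not be distinct. Translating a measure translates its quantiles, so we may assume that $z_1=0$. Collect $w_2,\dots,w_k$ and the first $m-1$ coordinates of $z_2,\dots,z_k$ in a vector

$$a\in R^{m(k-1)}.$$

Suppose that $\mu$ has no $t$-quantile, and solve the equations (3.1) in order. If $I_{l-1}>0$, the $l$th equation has a root, since its left side passes continuously from $-t_lI_{l-1}$ to $(1-t_l)I_{l-1}$. There must therefore be a first $l$ for which the chosen root gives $I_l=0$. For $r\le l$ define

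$$c_{jr}=w_j\prod_{s<r}\kappa(\xi_s-z_{js}),$$

so that $\sum_jc_{jr}=I_{r-1}>0$. Since $I_l=0$, the number $H(\xi_l-z_{jl})$ is $0$ or $1$ whenever $c_{jl}>0$. Consequently, for some $J\subset\{1,\dots,k\}$,

$$t_r=\frac{\sum_jc_{jr}H(\xi_r-z_{jr})}{\sum_jc_{jr}}\quad\text{for }r<l,\qquad t_l=\frac{\sum_{j\in J}c_{jl}}{\sum_jc_{jl}}. \tag{3.2}$$

Only coordinates $z_{jr}$ with $r<l\le m$ occur in (3.2). Thus

$$t=\Psi_{l,J}(a,b),\qquad b=(\xi_1,\dots,\xi_{l-1},t_{l+1},\dots,t_m)\in R^{m-1},$$

where $\Psi_{l,J}$ is locally Lipschitz on the open set in which the denominators are positive.

If one measure has no $t^i$-quantile for any $i$, then

$$(t^1,\dots,t^N)=\big(\Psi_{l_1,J_1}(a,b^1),\dots,\Psi_{l_N,J_N}(a,b^N)\big)$$

with the same $a$ in every component. The exceptional $N$-tuples therefore lie in finitely many locally Lipschitz images of open subsets of a space of dimension $m(k-1)+N(m-1)$. This dimension is less than $Nm$, so the images have measure zero. □

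THEOREM 3.3. *Suppose that $f(x,\cdot)$ has at most $k$ global maximizers for each $x\in X$. Then for each $\varepsilon>0$, (2.3) can be achieved with $N=m(k-1)+1$.*

*Proof.* Choose $\sigma$ so that $|f(x,y)-f(x,y')|\le\varepsilon/2$ whenever $|y-y'|\le\sigma\sqrt m$. Choose $t^1,\dots,t^N$ as in Lemma 3.2, and let $\mathbf Q$ be the union of the sets $\mathbf Q_{t^i}$. Fix a probability measure $\pi$ with support $Y$. For $\eta>0$, let $\mu_{x,\eta}$ be the probability measure proportional to

$$\max\{f(x,y)-\Phi(x)+\eta,\ 0\}\,d\pi(y).$$

The density is positive near each maximizer. Hence $\mu_{x,\eta}$ is well defined and continuous in $x$. On its support we have $f(x,\cdot)\ge\Phi(x)-\eta$.

We claim that for all sufficiently small $\eta$, the measure $\mu_{x,\eta}$ lies in $\mathbf Q$ for every $x$. Otherwise, since $\mathbf Q$ is open, compactness gives $\eta_j\to0$ and $x_j\to x$ such that $\mu_{x_j,\eta_j}\to\mu\notin\mathbf Q$. Passing to the limit in

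$$\int\big(\Phi(x_j)-f(x_j,y)\big)\,d\mu_{x_j,\eta_j}(y)\le\eta_j$$

shows that $\mu$ is supported on the maximizers of $f(x,\cdot)$. This contradicts Lemma 3.2.

Fix such an $\eta\le\varepsilon/2$. The open sets $U_i=\{x:\mu_{x,\eta}\in\mathbf Q_{t^i}\}$ cover $X$. On $U_i$, project the $t^i$-quantile of $\mu_{x,\eta}$ onto $Y$. The resulting point is continuous in $x$ by Lemma 3.1. Since projection is nonexpansive, it lies within $\sigma\sqrt m$ of the support of $\mu_{x,\eta}$. It is therefore an $\varepsilon$-maximizer on $U_i$, and Lemma 2.2 applies. □

The supremum in the definition of $v_N$ cannot in general be replaced by a maximum. Let $u:[0,1]\to[0,1]$ be increasing and right continuous with a dense set of jumps, and let $-f$ be the distance to the closure of its graph. Then $\Phi=0$ and there are at most two maximizers for each $x$. If finitely many continuous maps gave the value $0$ in (2.1), the closed sets $\{x:f(x,y_i(x))=0\}$ would cover $[0,1]$, and one of them would contain an interval. There $y_i$ would agree with $u$ at all points of continuity of $u$, which is impossible near a jump.

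**4. Configurations of peaks.** For the lower bound we vary the positions and the heights of $k$ peaks, and we identify arrangements that differ by certain relabelings.

Let $\mathcal F(m,q)$ be the space of ordered $q$-tuples of distinct points of $R^m$. Let $W_q\subset R^q$ be the space of vectors whose components sum to zero. The symmetric group $S_q$ acts on both spaces by permutation. We use the following results of Blagojević and Ziegler [1, Thm. 3.13 and § 4]. The Borsuk–Ulam theorem that they imply is also proved in [6], where its history is described.

THEOREM 4.1 (see [1]). *For $m\ge1$ and $q\ge2$, the space $\mathcal F(m,q)$ has an equivariant deformation retract $C(m,q)$ that is a finite simplicial complex of dimension $(m-1)(q-1)$ with a free simplicial action of $S_q$. Suppose that $m\ge2$ and that $q$ is a power of a prime $p$. Then the primary obstruction to an equivariant map from $C(m,q)$ to the unit sphere of $W_q^{\,m-1}$ generates the top-dimensional cohomology group in which it lies, and this group is $Z/p$.*

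The obstruction is the Euler class of the vector bundle over $C(m,q)/S_q$ with fiber $W_q^{\,m-1}$, with integer coefficients twisted by the orientation of the bundle. In the top dimension, reducing the coefficients modulo $p$ amounts to tensoring the cohomology group with $Z/p$. Hence the Euler class remains nonzero modulo $p$. When $m=1$ or $q=1$, the bundle has rank zero and Euler class $1$. Here $C(m,1)$ is taken to be a point.

Write $k=q_1+\dots+q_\alpha$, where the $q_b$ are powers of one prime $p$. Divide $\{1,\dots,k\}$ into *blocks* of these sizes, and let $G$ be the group of permutations that preserve each block. By scaling and translation, place the configurations of the complexes $C(m,q_b)$ in $\alpha$ disjoint balls inside the open unit ball. Their product is a compact polyhedron $C\subset\mathcal F(m,k)$ on which $G$ acts freely.

Let $\Delta$ be the simplex of nonnegative vectors $w\in R^k$ whose components sum to one. We think of $z=(z_1,\dots,z_k)\in C$ as the positions of the peaks and of $w$ as their heights. The orbit space

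$$E=(C\times\Delta)/G$$

is a compact polyhedron of dimension

$$D=(m-1)(k-\alpha)+k-1=m(k-\alpha)+\alpha-1. \tag{4.1}$$

We first combine Theorem 4.1 with a boundary condition of Knaster–Kuratowski–Mazurkiewicz type.

LEMMA 4.2. *Let $g:C\times\Delta\to\Delta$ and $h:C\times\Delta\to(R^{m-1})^k$ be continuous and $G$-equivariant. Suppose that $g_j(z,w)=0$ whenever $w_j=0$. Then there is a point at which $g_j=1/k$ for every $j$, and $h_j=h_l$ whenever $j$ and $l$ are in the same block.*

*Proof.* All cohomology has coefficients $Z/p$, twisted by the orientation of the bundle concerned. Let $\mathbf V$ be the bundle over $C/G$ with fiber $\bigoplus_bW_{q_b}^{\,m-1}$. It is the product of the bundles discussed above. By the Künneth formula, its Euler class $e(\mathbf V)$ is nonzero.

Let $\mathbf W$ be the bundle over $C/G$ with fiber $W_k$, and let $\bar w$ be the barycenter of $\Delta$. The translation $w\mapsto w-\bar w$ identifies $E$ with a disk bundle of $\mathbf W$. It identifies $E'=(C\times\partial\Delta)/G$ with the corresponding sphere bundle. Pull both bundles back to $E$.

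The map $g-\bar w$ is a section of $\mathbf W$ over $E$. If $w_j=0$, then the segment from $w$ to $g(z,w)$ stays in the $j$th facet of $\Delta$ and misses $\bar w$. Thus on $E'$ this section is homotopic, through nonvanishing sections, to the tautological section $w-\bar w$. Its relative Euler class in $H^{k-1}(E,E')$ is therefore the Thom class $U$ of $\mathbf W$.

Subtracting from each $h_j$ the average over its block gives a section $\tilde h$ of $\mathbf V$ over $E$. The section $(\tilde h,g-\bar w)$ of $\mathbf V\oplus\mathbf W$ does not vanish on $E'$, and its relative Euler class is $e(\mathbf V)\smile U$. By the Thom isomorphism this class is nonzero. Hence the section has a zero. □

In the next lemma, $\phi_{ij}>0$ should be read as saying that the $i$th moving point is near the $j$th peak.

LEMMA 4.3. *For $i=1,\dots,N$, let $(\phi_{i1},\dots,\phi_{ik})$ be a continuous $G$-equivariant map from $C\times\Delta$ to $[0,\infty)^k$. Suppose that at every point $(z,w)$,*

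(a) *for each $i$, at most one of $\phi_{i1},\dots,\phi_{ik}$ is positive;*

(b) *$\phi_{ij}>0$ for some $i$ and $j$;*

(c) *$\phi_{ij}=0$ whenever $w_j=0$.*

*Then $N\ge D+1$.*

*Proof.* We choose $a_1,\dots,a_N\in R^{m-1}$ with the following property: if $A_1,\dots,A_q$ are disjoint nonempty index sets and the convex hulls of the sets $\{a_i:i\in A_j\}$ have a common point, then

$$|A_1|+\dots+|A_q|\ge m(q-1)+1. \tag{4.2}$$

That such points exist is the familiar sharpness of Tverberg's theorem [15], and we recall the count. For $m=1$ there is nothing to prove. For $m\ge2$, discard indices until the common point is a combination with positive coefficients from each set, and let $s$ be the number of remaining indices. One point of each set is then a smooth function of the common point, of $s-q$ free coefficients, and of the other $s-q$ points. The $s$ points thus depend on $m-1+m(s-q)$ parameters. If $s\le m(q-1)$, this number is less than $(m-1)s$. There are finitely many choices of index sets, so almost every choice of the $a_i$ has the required property.

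By (b), the sum $\phi$ of all the $\phi_{ij}$ is positive. Define

$$g_j=\frac1\phi\sum_i\phi_{ij},\qquad h_j=\frac1\phi\sum_i\phi_{ij}a_i.$$

By (c), Lemma 4.2 applies. At the point it provides, let $A_j=\{i:\phi_{ij}>0\}$. These sets are disjoint by (a). Since $g_j=1/k$, they are nonempty, and $kh_j$ lies in the convex hull of $\{a_i:i\in A_j\}$. The point $kh_j$ is the same for all $j$ in a block. Applying (4.2) to each block gives

$$N\ge\sum_{b=1}^{\alpha}\big(m(q_b-1)+1\big)=D+1.\qquad\square$$

**5. Smooth minimax problems.** We now realize the obstruction in a problem that is regular in the other respects considered here. The construction must extend a family of functions from $E$ to a cube without creating additional local maxima.

THEOREM 5.1. *Let $m\ge1$, $k\ge2$, $1\le d\le D$ and $n\ge2d+1$, where $D$ is given by (4.1). Let $X=[-1,1]^n$, and let $Y$ be the closed ball of radius $2$ about the origin of $R^m$. There is a $C^\infty$ function $f$ with the following properties.*

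I. *For every $x\in X$, $f(x,\cdot)$ has at most $k$ local maximizers on $Y$.*

II. *The function $\Phi$ has a unique minimizer $x^*$, which is interior to $X$, and $v=0$. The only local maximizer of $f(x^*,\cdot)$ is $0$, and the Hessian of $f$ at $(x^*,0)$ is $\operatorname{diag}(2I,-2I)$.*

III. *The problem is reducible: $\min_x\max_{y\in S}f(x,y)=v$ for some finite $S\subset Y$.*

IV. *There are $\gamma>0$ and a compact polyhedron $P\subset X$ of dimension $d$ such that, for any continuous maps $y_1,\dots,y_d:P\to Y$,*

$$\min_{x\in P}\ \max_{1\le i\le d}f(x,y_i(x))\le-\gamma/2.$$

*In particular, the tracking number exceeds $d$, both on $X$ and on $P$.*

The following functions allow peaks to collide smoothly. Set $\psi(y)=\exp(-|y|^{-m})$ for $y\ne0$ and $\psi(0)=0$. This is a $C^\infty$ function on $R^m$.

LEMMA 5.2. *Let $z_1,\dots,z_k$ be points of the open unit ball, not necessarily distinct. The local maximizers on $Y$ of*

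$$R_z(y)=-\prod_{j=1}^k\psi(y-z_j)$$

*are exactly the points $z_j$.*

*Proof.* The function $R_z$ is zero at the $z_j$ and negative elsewhere. Away from these points it is a strictly increasing function of $\sum_j|y-z_j|^{-m}$. The Laplacian of this sum is $2m\sum_j|y-z_j|^{-m-2}>0$, which excludes any other interior local maximizer. At a boundary point of $Y$, a small step toward the origin decreases every $|y-z_j|$ and so increases $R_z$. □

*Proof of Theorem 5.1.* We first construct a family with a Euclidean parameter $u$. Let $\mathcal F$ be the space of ordered $k$-tuples of distinct points in the open unit ball. Since $G$ acts freely, $M=(\mathcal F\times R^k)/G$ is a smooth manifold, and it contains $E$. Embed $M$ in some $R^\nu$, and let $O$ be an open neighborhood with a smooth retraction onto $M$. For $u\in O$, let $(z,w)$ be a representative of the retraction of $u$.

Choose smooth functions $\chi,s:R^\nu\to[0,1]$ with compact support in $O$, such that $\chi=1$ on $E$ and $s=1$ on the support of $\chi$. Choose a smooth $\omega:R^m\to[0,1]$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. For $u\in O$ define

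$$f_0(u,y)=R_{s(u)z}(y)+\theta\chi(u)\sum_{j=1}^kw_j\,\omega\Big(\frac{y-z_j}{\delta}\Big). \tag{5.1}$$

This expression does not depend on the representative. Outside the support of $s$ it equals $-\psi(y)^k$, and we use that formula outside $O$. Then $f_0$ is smooth on $R^\nu\times R^m$.

The positive constants $\delta$ and $\theta$ are chosen as follows. The pairs $(z,w)$ that arise from the support of $\chi$ form a compact subset of $\mathcal F\times R^k$. Take $\delta$ so small that, for all these pairs, the closed balls $|y-z_j|\le2\delta$ are disjoint and interior to $Y$, and $\nabla R_z\ne0$ on the shells $\delta\le|y-z_j|\le2\delta$. The last condition can be met because the gradient of $|y-z_j|^{-m}$ has norm at least $m(2\delta)^{-m-1}$ on the $j$th shell, while the gradients of the other terms stay bounded. By compactness, we can then take $\theta$ so small that $\nabla_yf_0\ne0$ on the shells.

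When $\chi(u)>0$, we have $s(u)=1$, and off the shells $f_0(u,\cdot)$ differs from $R_z$ by a locally constant function. When $\chi(u)=0$, the function $f_0(u,\cdot)$ is itself of the form treated in Lemma 5.2. In both cases it has at most $k$ local maximizers.

For $u\in E$ we have $f_0(u,z_j)=\theta w_j$. Setting $\gamma=\theta/k$, we obtain

$$\max_{y\in Y}f_0(u,y)\ge\gamma\quad\text{for }u\in E. \tag{5.2}$$

Let us say that continuous maps $y_1,\dots,y_N$ with values in $Y$ *serve* a set if $\max_if_0(u,y_i(u))>0$ at each of its points. Suppose that $N$ maps serve $E$. For $(z,w)\in C\times\Delta$ with orbit $u$, put

$$\phi_{ij}(z,w)=w_j\,\omega\Big(\frac{y_i(u)-z_j}{\delta}\Big).$$

These functions are equivariant. Condition (a) of Lemma 4.3 holds because the balls are disjoint. Condition (b) follows from (5.1) and $R_z\le0$, and (c) is immediate. Hence

$$D\text{ maps cannot serve }E. \tag{5.3}$$

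Next we lower the dimension. By (5.2), the open sets $\{u:f_0(u,y)>0\}$, $y\in Y$, cover $E$. Triangulate $E$ so finely that each closed simplex lies in one of them, and let $E_l$ be the $l$-skeleton.

Suppose that $N$ maps serve $E_l$. After extension to $E$ as in Lemma 2.2, they serve an open neighborhood of $E_l$. The rest of $E_{l+1}$ is a finite union of disjoint compact sets, each inside one simplex. It is served by a map that is constant on each of these sets, and this map also extends to $E$. Thus $N+1$ maps serve $E_{l+1}$. Since $E_D=E$, it follows from (5.3) that

$$d\text{ maps cannot serve }E_d. \tag{5.4}$$

Finally we pass to the cube. Since $n\ge2d+1$, there is a polyhedron $P$ in the interior of $X$ and a homeomorphism $\iota:P\to E_d$. Choose a closed ball $B$ in the interior of $X$ that is disjoint from $P$, and let $x^*$ be its center. By polynomial approximation and a cutoff, there is a smooth map $u:R^n\to R^\nu$ that on $B$ takes a constant value outside the support of $s$, and that satisfies

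$$|f_0(u(x),y)-f_0(\iota(x),y)|\le\gamma/8\quad\text{for }x\in P,\ y\in Y. \tag{5.5}$$

Let $\Phi_0(x)=\max_yf_0(u(x),y)$. This function is continuous and vanishes on $B$. Choose a polynomial $c$ such that

$$0<\Phi_0(x)+c(x)<\gamma/4\quad\text{on }X. \tag{5.6}$$

Let $\beta:R^n\to[0,1]$ be smooth, supported in $B$, and equal to $1$ on an open ball $B'$ about $x^*$. Define

$$f(x,y)=f_0(u(x),y)+\beta(x)\big(|x-x^*|^2-|y|^2\big)+(1-\beta(x))c(x).$$

For $x\notin B$, the function $f(x,\cdot)$ differs from $f_0(u(x),\cdot)$ by a constant. For $x\in B$, it differs by a constant from $-\psi(y)^k-\beta(x)|y|^2$, whose only local maximizer is $0$. This proves I.

Outside $B$ we have $\Phi=\Phi_0+c>0$. On $B$ we have $c>0$ and $\Phi=\beta|x-x^*|^2+(1-\beta)c$. Hence $\Phi$ vanishes at $x^*$ and is positive elsewhere. For $x\in B'$,

$$f(x,y)=|x-x^*|^2-|y|^2-\psi(y)^k,$$

and all derivatives of $\psi$ vanish at $0$. This proves II.

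The point $y=0$ gives $f(x,0)\ge0$ on $B'$. Since $\Phi>0$ on the compact set $X\setminus B'$, finitely many of the open sets $\{x:f(x,y)>0\}$ cover it. This proves III.

On $P$, relations (5.2) and (5.5) give $\Phi_0\ge7\gamma/8$, so $c<-5\gamma/8$ by (5.6). Given $d$ continuous maps on $P$, (5.4) provides $x\in P$ such that $f_0(\iota(x),y_i(x))\le0$ for all $i$. At this point,

$$f(x,y_i(x))\le\gamma/8+c(x)<-\gamma/2\quad\text{for }i=1,\dots,d.$$

This proves IV. □

*Proof of Theorem 2.1.* The upper bound follows from Proposition 2.3 and Theorem 3.3. For the lower bound, apply Theorem 5.1 with $d=\min\{n,D\}$ on a cube of dimension $2d+1$, and restrict the problem to $P$. □

Both $v$ and $v_d$ change by at most $\eta$ when $f$ is changed by at most $\eta$ in the uniform norm. The inequality $v_d<v$ in Theorem 5.1 therefore survives every continuous perturbation smaller than $\gamma/4$. By II, a single fixed point gives an exact reduction near $x^*$, so the example is consistent with the local use of phase two in [2]. It shows that regularity at the solution does not lower the worst-case number of moving points needed globally.

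Let us compare these results with those in [5], [11], [13] and [16]. There one studies $k$ points that move continuously and are all equally acceptable. For distinct points in $R^m$, at most $(m-1)(k-1)+1$ continuous rules are needed to label them. The use of Euler classes, and the division of $k$ into blocks of prime power size, come from that literature. The minimax problem differs in two ways.

(i) A peak is acceptable only while it is nearly the highest. By Lemma 4.3, this raises the lower bound by $k-1$. The effect is present even on a line, where distinct points can be labeled by their order.

(ii) The maximizers form only an upper semicontinuous family, so the upper bound for covering spaces does not apply. Theorem 3.3 shows that, for prime power $k$, arbitrary births and collisions of maximizers cost nothing beyond the increase in (i).

Two questions are not settled here. When $m\ge2$ and $k$ is not a prime power, the bounds in (2.2) can differ by as much as $(m-1)(\alpha-1)$. Also, if $X$ is required to be a cube in $R^n$, then for $n\ge3$ Theorem 5.1 gives the lower bound in (2.2) only with $\lfloor(n+1)/2\rfloor$ in place of $n+1$.

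## REFERENCES

[1] P. V. M. BLAGOJEVIĆ AND G. M. ZIEGLER, *Convex equipartitions via equivariant obstruction theory*, Israel J. Math., 200 (2014), pp. 49–77; arXiv:1202.5504.

[2] W. W. HAGER AND D. L. PRESLER, *Dual techniques for minimax*, SIAM J. Control Optim., 25 (1987), pp. 660–685.

[3] R. HETTICH AND K. O. KORTANEK, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[4] X. HU AND J. NIE, *Polynomial optimization relaxations for generalized semi-infinite programs*, arXiv:2303.14308, 2023.

[5] R. N. KARASEV, *The genus and the category of configuration spaces*, Topology Appl., 156 (2009), pp. 2406–2415.

[6] R. KARASEV, A. HUBARD AND B. ARONOV, *Convex equipartitions: The spicy chicken theorem*, Geom. Dedicata, 170 (2014), pp. 263–279.

[7] H. KNOTHE, *Contributions to the theory of convex bodies*, Michigan Math. J., 4 (1957), pp. 39–52.

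[8] S. LE ROUX AND A. PAULY, *Finite choice, convex choice and finding roots*, Log. Methods Comput. Sci., 11(4:6) (2015), pp. 1–30.

[9] P. A. OSTRAND, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965), pp. 619–622.

[10] M. ROSENBLATT, *Remarks on a multivariate transformation*, Ann. Math. Statist., 23 (1952), pp. 470–472.

[11] F. ROTH, *On the category of Euclidean configuration spaces and associated fibrations*, Geom. Topol. Monogr., 13 (2008), pp. 447–461.

[12] T. SEIDEL AND K.-H. KÜFER, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798, 2019.

[13] S. SMALE, *On the topology of algorithms*, I, J. Complexity, 3 (1987), pp. 81–89.

[14] E. M. TURAN, J. JÄSCHKE AND R. KANNAN, *Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs*, arXiv:2303.00219, 2023.

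[15] H. TVERBERG, *A generalization of Radon's theorem*, J. London Math. Soc., 41 (1966), pp. 123–128.

[16] V. A. VASSILIEV, *Braid group cohomologies and algorithm complexity*, Funct. Anal. Appl., 22 (1988), pp. 182–190.
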